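# Exact Nickell Correction for Panel Local Projection: Any Persistence, Any Ratio of N to T

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing corrections for the Nickell bias in panel local projection (LP) restrict the number of units $N$ relative to the number of periods $T$, the persistence of the data, or both. This paper removes both restrictions for the panel vector autoregression (VAR) that underlies LP. We show that the VAR coefficients are an explicit function, involving one matrix square root, of two covariance matrices of the differenced data. The resulting closed-form estimator recovers all impulse responses up to horizon $T$ at the minimax rate of a panel without fixed effects. The bound holds for every $T\ge2$, uniformly over all stationary VARs and over integrated and cointegrated ones. We use this estimator to correct the lag-augmented fixed-effects LP. With the ordinary clustered standard error, the corrected $t$-statistic is asymptotically standard normal whenever $N\to\infty$ and the horizon is $o(T)$. No condition links $N$ to $T$.

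## 1 Introduction

Whether output recovers after a financial crisis is a question about persistent variables at long horizons. It is usually answered with the local projection (LP) of Jordà (2005), estimated with fixed effects (FE) on a panel that may be much wider than it is long. Mei, Sheng and Shi (2023; MSS, henceforth) show that this practice incurs the bias of Nickell (1981) even without lagged dependent variables, because a *vector* autoregression lies behind every such regression.

MSS propose the split-panel jackknife as a remedy. They prove its validity for a stable VAR, a fixed horizon $h$, and $N/T^3\to0$. Their theory leaves out nearly integrated variables, such as log output and debt ratios, and very wide panels, such as those of firms and households. They regard closed-form bias expressions for the full system as intractable, and leave methods robust to weak instruments for future work.

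The difficulty is one of estimation. The bias is a known function of the impulse responses up to horizon $T$, so it can be removed given an accurate pilot estimator. But pilots based on FE have errors that do not shrink with $N$, and pilots based on instruments deteriorate near a unit root. For a *scalar* stationary AR(1), Han and Phillips (2010) avoid both problems through the identity

$$\rho=1+2C/V,\qquad V=\mathbb E(\Delta w_{i,t})^2,\quad C=\mathbb E[\Delta w_{i,t+1}\Delta w_{i,t}].\tag{1}$$

Identity (1) relies on the symmetry of scalar autocovariances in leads and lags. It fails for vectors (Juodis, 2018), which is the case LP needs.

We find the vector counterpart of (1). For a VAR(1), in coordinates where $V=I$, the coefficient matrix is

$$F=I+C-(CC')^{1/2}.\tag{2}$$

The same formula holds for any lag order and for differences of any length. It is not differentiable at a unit root, but it is Lipschitz, and that is enough. We obtain three results.

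First, the panel VAR($p$) is globally identified, in closed form, from the differences of $p+2$ observations (Theorem 1). Second, an estimator built on (2) recovers every impulse response up to horizon $T$ at the minimax rate (Theorem 2 and Proposition 1). Its error bound does not depend on the location of the roots or on the fixed effects. Third, using this estimator to correct FE restores the standard $t$-test, uniformly over persistence and over horizons $h=o(T)$, however fast or slowly $N$ grows (Theorem 3).

**Literature Review and Contributions.** Plug-in bias correction is classical (Kiviet, 1995; Hahn and Kuersteiner, 2002; Dhaene and Jochmans, 2016), and Herbst and Johannsen (2024) develop it for LP. MSS use the jackknife of Dhaene and Jochmans (2015). The closest result on persistent panel LP is the double IVX method of Liao, Mei and Shi (2024), whose asymptotic scheme is $N/T\to c<\infty$. Montiel Olea and Plagborg-Møller (2021) show that adding one lag makes time series LP inference uniformly valid. We borrow that device, and Theorem 3 is a fixed-effects counterpart of their theorem.

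Han, Phillips and Sul (2014) extend (1) to scalar AR($p$) models with any ratio $N/T$. For panel VARs, Binder, Hsiao and Pesaran (2005) propose a transformed likelihood that allows unit roots, and Juodis (2018) shows that its unrestricted version can fail global identification. The estimators of Arellano and Bond (1991) and Blundell and Bond (1998) both face weak instruments (Bun and Windmeijer, 2010). Andrews, Li and Zheng (2026) obtain conservative robust intervals for single-equation coefficients at fixed $T$, without our assumption on initial conditions. Quadratic moment restrictions like ours go back at least to Ahn and Schmidt (1995). To our knowledge, their explicit solution for a VAR, its uniform accuracy, and the resulting inference are new.

**Organization.** Section 2 presents the model and the results. Section 3 concludes. All proofs are in the Appendix.

## 2 Models and Theory

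We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_{\rm op}$ for the spectral norm. Inequalities between symmetric matrices are in the positive semidefinite order.

### 2.1 The Panel VAR

We observe $w_{i,t}\in\mathbb R^d$ for $i=1,\dots,N$ and $t=1-p,\dots,T$, where $T\ge2$. Let $W_{i,t}=(w_{i,t}',\dots,w_{i,t-p+1}')'\in\mathbb R^k$, with $k=dp$. The reduced form of the model in MSS is

$$w_{i,t}=\mu_i+AW_{i,t-1}+\Sigma^{1/2}\varepsilon_{i,t},\qquad A=(A_1,\dots,A_p).\tag{3}$$

Let $F$ be the companion matrix, $J=(I_d,0,\dots,0)'$, and $A(z)=I-\sum_sA_sz^s$. The impulse responses are $\Theta_j=J'F^jJ$ for $j\ge0$, and $\Theta_j=0$ for $j<0$.

**Assumption 1.**

(a) $\Sigma>0$, and $(1-z)A(z)^{-1}$ has no pole in $|z|\le1$.

(b) The differences are in steady state:
$$\Delta w_{i,t}=\Lambda\zeta_i+\sum_{j\ge0}(\Theta_j-\Theta_{j-1})\Sigma^{1/2}\varepsilon_{i,t-j},\qquad A(1)\Lambda=0 .$$

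(c) The arrays $\omega_i=(\zeta_i,(\varepsilon_{i,t})_{t\in\mathbb Z})$ are i.i.d. across $i$, with $\mathbb E[\omega_i\omega_i']=I$. For every matrix $K$ with finitely many nonzero entries, $\mathrm{var}(\omega_i'K\omega_i)\le\kappa\|K\|^2$.

Condition (a) admits every stable VAR, however close its roots are to any point of the unit circle. It also admits I(1) systems of any cointegrating rank. For a stable VAR, (b) holds with $\Lambda=0$ whenever each unit's series is stationary, as in MSS. Under exact unit roots, $\Lambda\zeta_i$ is a unit-specific drift, and $\zeta_i$ need not have mean zero.

The variance bound in (c) holds if the shocks have mean zero and absolutely summable fourth cumulants, and $\zeta_i$ is independent of them with four moments. No moments of the levels are needed.

Fix nonzero vectors $a$ and $b$. The outcome is $y_{i,t}=a'w_{i,t}$, and the target is

$$\theta_h=a'\Theta_hb .$$

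When $b$ selects the crisis variable, $\theta_h$ is the LP coefficient studied by MSS. Define

$$M_h=\sum_{j=0}^{h-1}F^jJ\Sigma J'F^{j\prime},\qquad \sigma_h^2=a'J'M_hJa,\qquad \tau_h^2=\sigma_h^2\,b'\Sigma^{-1}b .$$

Here $\sigma_h^2$ is the $h$-step forecast error variance of the outcome. Under conditional homoskedasticity, $\tau_h/\sqrt{N(T-h)}$ is the standard error of an infeasible LP that observes the shocks and knows the contribution of the fixed effects and lags. This is our benchmark.

### 2.2 A Square-Root Identity

For $V>0$ and $H\ge0$, the matrix geometric mean

$$V\#H=V^{1/2}\big(V^{-1/2}HV^{-1/2}\big)^{1/2}V^{1/2}$$

is the unique solution $U\ge0$ of $UV^{-1}U=H$. For an integer $m\ge1$, let

$$X^m_{i,t}=W_{i,t}-W_{i,t-m},\qquad V_m=\mathbb E[X^m_{i,t}X^{m\prime}_{i,t}],\qquad C_m=\mathbb E[X^m_{i,t+m}X^{m\prime}_{i,t}].$$

**Theorem 1.** *Under Assumption 1, for every $m\ge1$ we have $V_m>0$ and*

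$$M_m=V_m-V_m\#\big(C_mV_m^{-1}C_m'\big),\qquad F^m=(C_m+M_m)V_m^{-1}.\tag{4}$$

*In particular, $(V_1,C_1)$ determines $(A,\Sigma)$.*

To read (4), regress the next $m$-period change on the previous one. The slope is $C_mV_m^{-1}$, and its Nickell bias is exactly $-M_mV_m^{-1}$. The unknown $M_m$ is the total variance times $1-\sqrt{R^2}$, in the matrix sense.

*Remark 1.* If $C_1$ is symmetric and negative semidefinite, the geometric mean equals $-C_1$, and (4) gives the linear rule (1). Asymmetry between leads and lags destroys this simplification.

### 2.3 Estimation at the Minimax Rate

Let $\hat{\mathbb E}$ denote an average over $i$ and over the stated dates. Using $t=m,\dots,T-m$, compute

$$\hat V_-=\hat{\mathbb E}X^m_{t}X^{m\prime}_{t},\qquad \hat V_+=\hat{\mathbb E}X^m_{t+m}X^{m\prime}_{t+m},\qquad \hat C=\hat{\mathbb E}X^m_{t+m}X^{m\prime}_t ,$$

$$\hat M_m=\hat V_+-\hat V_+\#\big(\hat C\hat V_-^{-1}\hat C'\big),\qquad \hat G_m=(\hat C+\hat M_m)\hat V_-^{-1}.\tag{5}$$

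Set $\hat G_0=I$. Estimators may be defined arbitrarily when an inverse does not exist.

First differences estimate the shock variance well, while long differences are needed for the persistent directions. We therefore use (5) twice. Put $\hat\Sigma=J'\hat M_1J$ and $\ell=\lfloor T/3\rfloor+1$. Using $t=\ell,\dots,T-1$, define

$$\hat A=\Big(\hat{\mathbb E}\big[(w_{t+1}-w_{t+1-\ell})X^{\ell\prime}_t\big]+\hat\Sigma J'\hat G_{\ell-1}'\Big)\Big(\hat{\mathbb E}X^\ell_tX^{\ell\prime}_t\Big)^{-1}.\tag{6}$$

Let $\hat F$ and $\hat\Theta_j$ be the companion matrix and responses implied by $\hat A$. No numerical optimization is involved.

**Theorem 2.** *For every $\alpha\in(0,1)$ there are constants $c$ and $N_0$, depending only on $(\alpha,d,p,\kappa)$, with the following property. Under Assumption 1, for all $N\ge N_0$ and $T\ge2$, with probability at least $1-\alpha$,*

$$\big\|\Sigma^{-1/2}(\hat A-A)M_T^{1/2}\big\|+\big\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\big\|\le\frac{c}{\sqrt{NT}},\tag{7}$$

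*and, simultaneously for all $a$, $b$ and $1\le h\le T$,*

$$|a'\hat\Theta_hb-\theta_h|\le\frac{c\,\tau_h}{\sqrt{NT}}.\tag{8}$$

For fixed $T$, this is root-$N$ consistency uniformly over the whole parameter space. For a random walk, $M_T$ is of order $T$, so (7) gives the rate $\sqrt N\,T$. The estimator attains it without knowing which directions are persistent. The next result shows that (8) cannot be improved, even when there are no fixed effects.

**Proposition 1.** *Let $a=b=(1,0,\dots,0)'$. There is $c>0$, depending only on $p$, such that for all $N\ge1$, $T\ge2$, $1\le h\le T$ and every estimator $\check\theta$, some stationary Gaussian VAR with $\mu_i=0$ satisfies*
$$\Pr\big(|\check\theta-\theta_h|\ge c\,\tau_h/\sqrt{NT}\big)\ge1/4 .$$

*Remark 2.* Assumption 1(b) cannot be dropped from Theorem 2. Take $d=p=1$, $T=2$, $w_{i,0}=0$ and $A=\Sigma=1-\pi$, with Gaussian shocks and independent $\mu_i\sim\mathcal N(0,\pi)$. Then $(\Delta w_{i,1},\Delta w_{i,2})$ is centered normal with covariance $\mathrm{diag}(1,1-\pi^2)$. No test distinguishes this from a random walk when $\pi=o(N^{-1/4})$. This is the familiar quartic-root rate (Kruiniger, 2013; Bun and Kleibergen, 2022).

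### 2.4 Bias-Corrected Local Projection

Let $n=T-h$ and $Z_{i,t}=(w_{i,t}',W_{i,t-1}')'$, which has one more lag than the regression in MSS. Regress $y_{i,t+h}$ on $Z_{i,t}$ and unit dummies over $t=1,\dots,n$. Let $\hat\gamma$ be the slope and $\hat v_{i,t}$ the residual. A tilde denotes within-group demeaning, and $\hat Q=\hat{\mathbb E}\tilde Z_t\tilde Z_t'$. The FE estimator and its usual clustered variance are

$$\hat\theta^{\rm fe}_h=(b',0)\hat\gamma,\qquad \hat s_h^2=\frac1{(Nn)^2}\sum_{i=1}^N\Big[(b',0)\hat Q^{-1}\sum_{t=1}^n\tilde Z_{i,t}\hat v_{i,t}\Big]^2 .$$

At the true coefficients, the FE score has mean $-\mathcal B_h$, where

$$\mathcal B_h=\sum_{j=0}^{h-1}\sum_{l=0}^{n-1}\frac{(n-l-h+j)_+}{n^2}\,\big(\Theta_l',\dots,\Theta_{l-p}'\big)'\,\Sigma\,\Theta_j'a .\tag{9}$$

Let $\hat{\mathcal B}_h$ be (9) evaluated at the $\hat\Sigma$ and $\hat\Theta_j$ of Section 2.3. The corrected estimator is

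$$\hat\theta^{\rm bc}_h=\hat\theta_h^{\rm fe}+(b',0)\hat Q^{-1}\hat{\mathcal B}_h .$$

**Assumption 2.** The sequence $(\varepsilon_{i,t})_t$ is a martingale difference sequence whose conditional variance is at least $I/\kappa$. Every finite quadratic form $q=\varepsilon_i'K\varepsilon_i$ satisfies $\mathbb E(q-\mathbb Eq)^4\le\kappa\|K\|^4$.

For example, i.i.d. shocks with eight moments satisfy Assumption 2 for some $\kappa$. Write $v_{i,t}=\sum_{j<h}a'\Theta_j\Sigma^{1/2}\varepsilon_{i,t+h-j}$ for the LP error.

**Theorem 3.** *Fix $(d,p,\kappa)$. Consider any sequence of models satisfying Assumptions 1 and 2, and any sequence $(N,T,h,a,b)$ with $h\ge1$, $N\to\infty$ and $h/T\to0$. Then*

$$\hat\theta^{\rm bc}_h-\theta_h=\frac1{Nn}\sum_{i=1}^N\sum_{t=1}^n b'\Sigma^{-1/2}\varepsilon_{i,t}\,v_{i,t}+o_p\Big(\frac{\tau_h}{\sqrt{NT}}\Big),\tag{10}$$

*and*

$$(\hat\theta^{\rm bc}_h-\theta_h)/\hat s_h\stackrel{d}{\to}\mathcal N(0,1).$$

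The sequence of models is arbitrary, so $\hat\theta^{\rm bc}_h\pm1.96\,\hat s_h$ has uniform asymptotic coverage of 95%. The leading term in (10) is that of the infeasible benchmark. Thus the fixed effects and their correction have no first-order cost.

*Remark 3.* Because of the kink in (2), the pilot need not be asymptotically normal at a unit root. Its error enters the $t$-statistic at order $\sqrt{h/T}$, whatever the size of $N$. When $T$ is fixed or $h$ is proportional to $T$, Theorem 2 still gives the optimal rate, but we do not claim a normal limit.

## 3 Conclusion

In a panel VAR with steady-state differences, neither persistence nor a wide cross-section prevents the removal of the Nickell bias. Differences identify the system through a matrix square root, and fixed effects leave the minimax rate for impulse responses unchanged. A researcher can keep the FE regression and its clustered standard error, add one lag, and apply an explicit correction.

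Unlike the jackknife, the correction uses the entire VAR. Our results assume common coefficients, a known upper bound on the lag order, and independent units. We have not assessed finite-sample performance by simulation.

## Appendix A: Technical Appendix

We usually drop the index $i$. Put $\nu=(NT)^{-1/2}$, $B=J\Sigma^{1/2}$ and $\psi_j=F^jB$, with $\psi_j=0$ for $j<0$. The matrix $(\psi_0,\dots,\psi_{p-1})$ is block triangular with diagonal blocks $\Sigma^{1/2}$, so its columns span $\mathbb R^k$. Let $\bar\Lambda$ stack $p$ copies of $\Lambda$, so that $F\bar\Lambda=\bar\Lambda$.

Constants $c$ depend only on $(d,p,\kappa)$. We write $Y=O_p(r)$ if, for every $\alpha>0$, there are $c_\alpha$ and $N_\alpha$ depending only on $(\alpha,d,p,\kappa)$ such that $\Pr(\|Y\|>c_\alpha r)\le\alpha$ whenever $N\ge N_\alpha$. We write $Y=M^{1/2}O_p(r)$ if $Y=M^{1/2}Y_0$ with $Y_0=O_p(r)$. This is equivalent to $YY'\le O_p(r^2)M$, and $M$ may be singular.

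We use two published matrix facts. If $0\le H_1\le H_2$, then $H_1^{1/2}\le H_2^{1/2}$ (Bhatia, 1997, Chapter V). With $|D|=(DD')^{1/2}$, square matrices satisfy $\big\||D_1|-|D_2|\big\|\le\sqrt2\,\|D_1-D_2\|$ (Araki and Yamagami, 1981).

### A.1 Proof of Theorem 1

Fix $m$, drop it from the notation, and let $G=F^m$. By Assumption 1(b),

$$X_t=m\bar\Lambda\zeta+\sum_{j\ge0}(\psi_j-\psi_{j-m})\varepsilon_{t-j}=e_t+P_t,$$

where

$$e_t=\sum_{j=0}^{m-1}\psi_j\varepsilon_{t-j},\qquad P_t=m\bar\Lambda\zeta+\sum_{j\ge0}(G-I)\psi_j\varepsilon_{t-m-j}.$$

The series converge by Assumption 1(a). The two parts are orthogonal, so $V=M+S$ with $S=\mathbb E P_tP_t'\ge0$. If $x'Vx=0$, then $x'\psi_j=x'\psi_{j-m}$ for all $j$. Hence $x'\psi_j=0$ for all $j$, and $x=0$. So $V>0$.

Direct substitution gives

$$P_{t+m}=GP_t+(G-I)e_t,\qquad X_{t+m}=GX_t+\xi_t,\qquad \xi_t:=e_{t+m}-e_t.\tag{A1}$$

Since $\mathbb E\xi_tX_t'=-M$ and $\mathbb E\xi_t\xi_t'=2M$,

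$$C=GV-M,\qquad V=GVG'-GM-MG'+2M .$$

It follows that

$$CV^{-1}C'=GVG'-GM-MG'+MV^{-1}M=(V-M)V^{-1}(V-M).$$

As $V-M=S\ge0$, uniqueness of the positive semidefinite solution gives (4). Finally, $A=J'F$ and $\Sigma=J'M_1J$. ∎

We record two consequences. The matrices $V^{-1/2}CV^{-1/2}$ and $V^{-1/2}MV^{-1/2}$ are contractions, and a difference of length $qm$ is a sum of $q$ differences of length $m$. Therefore

$$\|V^{-1/2}GV^{1/2}\|_{\rm op}\le2,\qquad M_s\le V_{qm}\le q^2V_m\quad\text{whenever } s\le qm.\tag{A2}$$

### A.2 Two Lemmas

For a moving average $q_t=\sum_jq_{(j)}\varepsilon_{t-j}$, define $\|q\|_1=\sum_j\|q_{(j)}\|$. If it has at most $m$ terms, then $\|q\|_1^2\le m\,\mathbb E\|q_t\|^2$.

**Lemma 1.** *Let $x_t$ and $q_t$, indexed by $n$ dates, be square-integrable linear functions of $\omega_i$. Put $\|x\|_2^2=n^{-1}\sum_t\mathbb E\|x_t\|^2$. The root mean squared deviation of $\hat{\mathbb E}x_tq_t'$ from its mean is at most*
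$$\sqrt\kappa\,\|x\|_2\|q\|_2/\sqrt N .$$
*If $q$ is a moving average, it is also at most*
$$\sqrt\kappa\,\|x\|_2\|q\|_1/\sqrt{Nn}.$$

*Proof.* In the scalar case, stack the dates as $x=\mathcal X\omega$ and $q=\mathcal Q\omega$. Assumption 1(c), extended by truncation and Fatou's lemma, gives
$$\mathrm{var}(x'q)\le\kappa\|\mathcal X'\mathcal Q\|^2\le\kappa n\|x\|_2^2\|\mathcal Q\|_{\rm op}^2 .$$
We always have $\|\mathcal Q\|_{\rm op}\le\sqrt n\|q\|_2$. For a moving average, $\|\mathcal Q\|_{\rm op}\le\|q\|_1$ by Young's inequality. Sum over entries and average over the independent units. ∎

Moments of long differences are noisier than those of first differences. The next lemma shows that this noise is absent in the directions that matter for impulse responses.

**Lemma 2.** *There is a $k\times d$ matrix $L$ such that, for every $m\ge1$, $L'X_t$ and $L'e_t$ are moving averages and*

$$\|L'X\|_1+\|L'e\|_1\le c,\qquad \|V^{-1/2}(VL-B)\|+\|V^{-1/2}(2ML-B)\|\le c/\sqrt m .$$

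*Proof.* For the first bound it suffices to show $\sum_j\|L'\psi_j\|\le c$ and $L'\bar\Lambda=0$.

*Stable case.* Here $\Lambda=0$, and we do not use the companion structure of $F$. Let $\Gamma=\sum_j\psi_j\psi_j'>0$ and $L=\Gamma^{-1}B/2$. The claims are invariant under a change of coordinates, so take $\Gamma=I$. Then

$$FF'+BB'=I,\qquad V_s=2I-F^s-F^{s\prime},\qquad M=I-GG'.$$

We have $F'BB'F=F'F-(F'F)^2\le I-F'F$. Telescoping gives

$$\sum_{j=1}^sF^{j\prime}BB'F^j\le I-F^{s\prime}F^s\le V_s.\tag{A3}$$

Thus $\sum_{j\ge0}\|F^{j\prime}B\|^2\le2k$, while $\sum_{j\ge0}\|F^jB\|^2=k$. Since

$$\|B'F^jB\|\le\|F^{\lceil j/2\rceil\prime}B\|\,\|F^{\lfloor j/2\rfloor}B\|,$$

the Cauchy–Schwarz inequality yields $\sum_j\|L'\psi_j\|\le\sqrt2\,k$.

Next, $VL-B=-(G+G')B/2$ and $2ML-B=-GG'B$. By (A2), it remains to bound $V^{-1/2}GB$ and $V^{-1/2}G'B$.

We use the averaging argument of Borwein and Erdélyi (2006). The solutions of a monic linear recurrence of order $k$, restricted to $\{1,\dots,m\}$, form a subspace of $\mathbb R^m$ of dimension at most $k$. Its orthogonal projector has a diagonal entry at most $k/m$, say at position $s$. So every solution satisfies $x_s^2\le(k/m)\sum_{j=1}^mx_j^2$. Applying this to the shifted solution $j\mapsto x_{j+m-s}$ gives

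$$x_m^2\le\frac km\sum_{j=1}^{2m-1}x_j^2 .$$

By the Cayley–Hamilton theorem, this applies to each entry of $V^{-1/2}F^jB$ and of $V^{-1/2}F^{j\prime}B$. For either sequence, (A2) and (A3) bound the sum of squared norms over $1\le j<2m$ by $\mathrm{tr}(V^{-1}V_{2m})\le4k$. Both squared norms at $j=m$ are therefore at most $4k^2/m$.

*General case.* Apply the stable case to $(\rho F,B)$ and let $\rho\uparrow1$. The matrices $\Gamma_\rho^{-1}$ decrease, so $L_\rho$ converges to some $L$. Fatou's lemma gives $\sum_j\|L'\psi_j\|\le\sqrt2\,k$. Hence $L'F^j\to0$, because the columns of $\psi_0,\dots,\psi_{p-1}$ span $\mathbb R^k$. Since $F\bar\Lambda=\bar\Lambda$, we get $L'\bar\Lambda=0$.

The function $\Psi(z)=(1-z)(I-zF)^{-1}B$ is analytic on the closed unit disc. The transfer function of $X_t$ in the $\rho$-system is $(1-z^m)(1-\rho z)^{-1}\Psi(\rho z)$, whose scalar factor is bounded by $2m$ on the circle. By dominated convergence, its variance tends to $V^0=V-m^2\bar\Lambda\bar\Lambda'$, which is positive definite by Theorem 1 with $\Lambda=0$. The second bound thus holds with $V^0$ in place of $V$. It then holds for $V$, since $VL=V^0L$ and $V\ge V^0$. ∎

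### A.3 Accuracy of the Sample Identity

**Lemma 3.** *If $1\le m\le(T+1)/3$ and $r=\sqrt m\,\nu$, then*

$$\hat M_m-M_m=M_m^{1/2}O_p(r)M_m^{1/2},\qquad(\hat G_m-F^m)B=M_m^{1/2}O_p(\nu).$$

*Proof.* The number of dates is $n_m=T-2m+1\ge\max(m,T/3)$. Also $r\le N^{-1/2}$ and $\nu\le m^{-1/2}$. The estimators (5) are equivariant under changes of coordinates, so take $V=I$. Then $M,S\le I$ and $\|G\|_{\rm op}\le2$.

*Step 1: sample moments.* Put $H_1=\hat{\mathbb E}\xi_tX_t'+M$ and $H_2=\hat{\mathbb E}\xi_t\xi_t'-2M$, both of mean zero. Using the pseudo-inverse, $e_t$ is $M^{1/2}$ times a moving average with $m$ terms and second moment at most $I$. Lemma 1 gives

$$H_1=M^{1/2}O_p(r),\qquad H_2=M^{1/2}O_p(r)M^{1/2},\qquad \hat V_\pm=I+O_p(N^{-1/2}).$$

The difference $\hat V_+-\hat V_-$ has mean zero and involves only two blocks of $m$ dates. By Lemma 1,

$$\hat V_+-\hat V_-=O_p\big(m/(n_m\sqrt N)\big)=O_p(r).\tag{A4}$$

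Lemmas 1 and 2 together give the sharper bounds

$$H_1L,\ H_2L=M^{1/2}O_p(\nu),\qquad H_1'L,\ (\hat V_\pm-I)L=O_p(\nu).\tag{A5}$$

The last of these and Lemma 2 imply

$$\hat V_\pm^{-1}B=L+O_p(m^{-1/2}),\qquad \hat V_\pm^{-1}ML=L/2+O_p(m^{-1/2}).\tag{A6}$$

*Step 2: $\delta:=\hat M-M=O_p(r)$.* The error in $\hat V_\pm$ can be much larger than $r$, so we must exhibit a cancellation. Define

$$\hat S=\hat{\mathbb E}P_tP_t',\qquad V_*=\hat S+M,\qquad C_*=GV_*-M,\qquad U_*=V_*\#(C_*V_*^{-1}C_*').$$

Lemma 1 and (A4) give $\hat V_\pm=V_*+O_p(r)$ and $\hat C=G\hat V_--M+H_1=C_*+O_p(r)$. Moreover,

$$\hat V_+-\hat M=\hat V_+^{1/2}\,\big|\hat V_+^{-1/2}\hat C\hat V_-^{-1/2}\big|\,\hat V_+^{1/2}.$$

The Araki–Yamagami inequality therefore gives $\hat V_+-\hat M=U_*+O_p(r)$. It suffices to prove $U_*=\hat S+O_p(r)$.

Let $f_t=(G-I)e_t$. Expanding, and then using (A1),

$$\begin{aligned}
\Xi&:=U_*V_*^{-1}U_*-\hat SV_*^{-1}\hat S=G\hat SG'+\mathbb Ef_tf_t'-\hat S\\
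&=\big(\hat{\mathbb E}P_{t+m}P_{t+m}'-\hat S\big)-\big(\hat{\mathbb E}f_tf_t'-\mathbb Ef_tf_t'\big)-\hat{\mathbb E}GP_tf_t'-\hat{\mathbb E}f_tP_t'G'.
\end{aligned}$$

By (A1), $S=GSG'+\mathbb Ef_tf_t'$. So each of $P_t$, $GP_t$ and $f_t$ is $S^{1/2}$ times a vector with second moment at most $I$. The first term of $\Xi$ is handled as in (A4). The other three have mean zero and contain $f_t$, a moving average with $m$ terms. Hence $\Xi=S^{1/2}O_p(r)S^{1/2}$.

Lemma 1 also gives $\hat S=S+S^{1/2}O_p(N^{-1/2})S^{1/2}$, so we may work on the event $S\le2\hat S$. There, $-2\lambda\hat S\le\Xi\le2\lambda\hat S$ for a scalar $0\le\lambda=O_p(r)$. With $U_\circ=V_*^{-1/2}U_*V_*^{-1/2}$ and $S_\circ=V_*^{-1/2}\hat SV_*^{-1/2}$, this implies

$$U_\circ^2\le(S_\circ+\lambda I)^2,\qquad(S_\circ-\lambda I)^2\le U_\circ^2+\lambda^2I\le(U_\circ+\lambda I)^2 .$$

Taking square roots gives $U_\circ\le S_\circ+\lambda I$ and $S_\circ-\lambda I\le|S_\circ-\lambda I|\le U_\circ+\lambda I$. Thus $\|U_\circ-S_\circ\|_{\rm op}\le2\lambda$, as required.

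*Step 3: relative accuracy.* By (5),
$$2\hat M-\hat M\hat V_+^{-1}\hat M=\hat V_+-\hat C\hat V_-^{-1}\hat C' .$$
The right side is the residual second moment from regressing $X_{t+m}$ on $X_t$. By (A1), it is also that from regressing $\xi_t$ on $X_t$, namely $2M+H_2-(M-H_1)\hat V_-^{-1}(M-H_1)'$. Rearranging,

$$2\delta-\hat M\hat V_+^{-1}\delta-\delta\hat V_+^{-1}M=R,\tag{A7}$$

where

$$R=H_2+H_1\hat V_-^{-1}M+(M-H_1)\hat V_-^{-1}H_1'+M\hat V_+^{-1}(\hat V_--\hat V_+)\hat V_-^{-1}M .$$

Step 1 and the identity $r\,m^{-1/2}=\nu$ give, term by term,

$$R=M^{1/2}O_p(r)M^{1/2},\qquad RL=M^{1/2}O_p(\nu).$$

Since $\hat M\le\hat V_+$, the matrices $sI-\hat M\hat V_+^{-1}=(s\hat V_+-\hat M)\hat V_+^{-1}$ have $O_p(1)$ inverses for $s\in\{3/2,2\}$.

The transpose of (A7) reads $\delta(2I-\hat V_+^{-1}\hat M)=R'+M\hat V_+^{-1}\delta$. With Step 2, this gives $\delta=M^{1/2}O_p(r)$. Therefore $\hat M=M^{1/2}O_p(1)$ and, by symmetry, $\delta=O_p(r)M^{1/2}$. Substituting these bounds into (A7) proves the first claim.

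*Step 4: the shock directions.* Multiply (A7) by $L$ on the right and use (A6):

$$\big(\tfrac32I-\hat M\hat V_+^{-1}\big)\delta L=M^{1/2}O_p(\nu).$$

Hence $\delta L=O_p(\nu)$. Moving $\hat M\hat V_+^{-1}\delta L$ to the right side improves this to $\delta L=M^{1/2}O_p(\nu)$. Finally, by (A5) and (A6),

$$(\hat G-G)B=(H_1+\delta)\hat V_-^{-1}B=(H_1+\delta)\big(L+O_p(m^{-1/2})\big)=M^{1/2}O_p(\nu).\qquad∎$$

### A.4 Proof of Theorem 2

Lemma 3 with $m=1$ gives $\hat\Omega:=\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}=I+O_p(\nu)$. Let $D=\Sigma^{-1/2}(\hat A-A)$. From (3) and (6),

$$D\,\hat{\mathbb E}X^\ell_tX_t^{\ell\prime}=\Big(\hat{\mathbb E}(\varepsilon_{t+1}-\varepsilon_{t+1-\ell})X_t^{\ell\prime}+\psi_{\ell-1}'\Big)+\hat\Omega\big(\hat G_{\ell-1}B-\psi_{\ell-1}\big)'+(\hat\Omega-I)\psi_{\ell-1}' .$$

Multiply on the right by $V_\ell^{-1/2}$. Each of the three terms is then $O_p(\nu)$:

- The first has mean zero and averages $T-\ell\ge T/3$ dates, so Lemma 1 applies.
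- The second is zero if $\ell=1$. Otherwise, use Lemma 3 and $M_{\ell-1}\le V_\ell$.
- For the third, use $\psi_{\ell-1}\psi_{\ell-1}'\le V_\ell$.

Lemma 1 also gives $V_\ell^{-1/2}(\hat{\mathbb E}X^\ell_tX_t^{\ell\prime})V_\ell^{-1/2}=I+O_p(N^{-1/2})$. Hence $DV_\ell^{1/2}=O_p(\nu)$. Since $M_T\le9V_\ell$ by (A2), (7) follows.

Put $\hat\psi_j=\hat F^jB$, $g_j=D\psi_j$ and $\hat g_j=D\hat\psi_j$. As $\hat F=F+BD$,

$$\hat\psi_j-\psi_j=\sum_{l=0}^{j-1}\psi_{j-1-l}\,\hat g_l,\qquad \hat g_j=g_j+\sum_{l=0}^{j-1}g_{j-1-l}\,\hat g_l .$$

By (7), $\sum_{j<T}\|g_j\|^2=\|DM_T^{1/2}\|^2=O_p(\nu^2)$. So $\sum_{j<T}\|g_j\|=O_p(N^{-1/2})$. On the event that this sum is at most $1/2$, Young's inequality gives $\sum_{j<T}\|\hat g_j\|^2\le4\sum_{j<T}\|g_j\|^2$. With the Cauchy–Schwarz inequality, we obtain

$$\bar g^2:=\sum_{j<T}\|\hat g_j\|^2=O_p(\nu^2),\qquad(\hat\psi_j-\psi_j)(\hat\psi_j-\psi_j)'\le\bar g^2M_j\quad\text{for all }j\le T.\tag{A8}$$

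Since $a'(\hat\Theta_h-\Theta_h)b=a'J'(\hat\psi_h-\psi_h)\Sigma^{-1/2}b$, the error in (8) is at most $\bar g\,\tau_h$. ∎

### A.5 Proof of Proposition 1

Let the first coordinate be a stationary Gaussian AR(1) with unit shock variance, and let the others be independent standard normal white noise. Compare the coefficients $\rho_0=1-1/(2h)$ and $\rho_1=\rho_0+\eta$, where $\eta=c_1/\sqrt{NTh}$ and $c_1\le1/4$. Then $(1-\rho_1^2)^{-1}\le4h$.

The ratio of the two stationary variances lies in $[1,1+8h\eta]$. So the first observation of a unit contributes at most $16h^2\eta^2$ to the Kullback–Leibler divergence. Each later observation contributes at most $2h\eta^2$. The total is at most $c_1^2(18+p)$, which is below $1/2$ for small $c_1$. By Pinsker's inequality, the total variation distance is at most $1/2$.

On the other hand, $\rho_1^h-\rho_0^h\ge h\eta/2=(c_1/2)\sqrt{h/(NT)}$, and $\tau_h\le\sqrt h$ in both models. Le Cam's two-point argument gives the claim with $c=c_1/4$. ∎

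### A.6 Proof of Theorem 3

Rescale $a$ and $b$ so that $\sigma_h=1$ and $b_0=\Sigma^{-1/2}b$ has unit length. We may assume $n\ge\max(2,T/2)$. Write $v_t=\sum_{j<h}\phi_j'\varepsilon_{t+h-j}$ with $\phi_j=\psi_j'Ja$. Then $\sum_j\|\phi_j\|^2=1$ and $\|v\|_1\le\sqrt h$.

Up to a unit-specific constant, $y_{t+h}=\gamma'Z_t+v_t$, where $(b',0)\gamma=\theta_h$. Therefore

$$\hat\theta^{\rm bc}_h-\theta_h=(b',0)\hat Q^{-1}\big(\hat{\mathbb E}\tilde Z_tv_t+\hat{\mathcal B}_h\big).\tag{A9}$$

Let $\Psi_l=(\Theta_l',\dots,\Theta_{l-p}')'\Sigma^{1/2}$ and $\pi_q=(n-q)_+/n^2$. We have $\tilde Z_t=n^{-1}\sum_s(Z_t-Z_s)$ and $\mathbb E(Z_t-Z_s)\varepsilon_q'=\Psi_{t-q}-\Psi_{s-q}$. So the mean of $\hat{\mathbb E}\tilde Z_tv_t$ is

$$-\sum_{j=0}^{h-1}\sum_{l=0}^{n-1}\pi_{l+h-j}\Psi_l\phi_j=-\mathcal B_h,$$

which verifies (9).

*Step 1: change of regressors.* Let $Q_W$ be the mean of $\hat{\mathbb E}\tilde W_{t-1}\tilde W_{t-1}'$, so that $Q_W=\sum_{q=1}^{n-1}\pi_qV_q$. For $q\ge n/2$, (A2) gives $M_T\le16V_q$. These $q$ carry total weight at least $1/9$. Hence

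$$M_T\le144\,Q_W.\tag{A10}$$

Set

$$\mathcal T=\begin{pmatrix}\Sigma^{-1/2}&-\Sigma^{-1/2}A\\0&Q_W^{-1/2}\end{pmatrix},\qquad Z^\circ_t=\mathcal T\tilde Z_t=\begin{pmatrix}\tilde\varepsilon_t\\Q_W^{-1/2}\tilde W_{t-1}\end{pmatrix},\qquad \hat Q^\circ=\mathcal T\hat Q\mathcal T'.$$

Then $(b',0)\hat Q^{-1}=(b_0',0)(\hat Q^\circ)^{-1}\mathcal T$. Below, a pair in brackets lists the upper and lower blocks. By (A10),

$$\mathcal T\Psi_l=\big[\mathbf 1\{l=0\}I;\ Q_W^{-1/2}\psi_{l-1}\big],\qquad\sum_{l<n}\|Q_W^{-1/2}\psi_{l-1}\|\le c\sqrt n.$$

Since $\pi_q\le1/n$, it follows that $\mathcal T\mathcal B_h=\big[O(\sqrt h/n);\ O(\sqrt{h/n})\big]$.

The diagonal blocks of $\hat Q^\circ$ are $I+o_p(1)$ by Lemma 1. Its lower-left block has mean $-\sum_l\pi_lQ_W^{-1/2}\psi_{l-1}=O(n^{-1/2})$ and deviation $O_p(\nu)$. So $(\hat Q^\circ)^{-1}$ has diagonal blocks $I+o_p(1)$ and off-diagonal blocks $O_p(n^{-1/2})$. In particular,

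$$(b_0',0)(\hat Q^\circ)^{-1}=\big(b_0'+o_p(1),\ O_p(n^{-1/2})\big).\tag{A11}$$

*Step 2: the centered score.* Let bars denote time averages. Then $\mathbb E\|\bar\varepsilon\|^2=d/n$ and $\mathbb E\bar v^2\le h/n$. By Lemma 1, the cross-sectional average of $\bar\varepsilon\,\bar v$ is within $O_p(\nu\sqrt{h/n})$ of its mean. Applying Lemma 1 also to the lower block, with $q=v$,

$$\hat{\mathbb E}Z_t^\circ v_t+\mathcal T\mathcal B_h=\big[\hat{\mathbb E}\varepsilon_tv_t+O_p(\nu\sqrt{h/n});\ O_p(\nu\sqrt h)\big].\tag{A12}$$

Lemma 1 with $q=\varepsilon$ gives $\hat{\mathbb E}\varepsilon_tv_t=O_p(\nu)$.

*Step 3: the estimated correction.* Write $\hat{\mathcal B}_h=\sum_{j,l}\pi_{l+h-j}\hat\Psi_l\hat\phi_j$, where $\hat\Psi_l=(\hat\Theta_l',\dots,\hat\Theta_{l-p}')'\Sigma^{1/2}$ and $\hat\phi_j=\hat\Omega\hat\psi_j'Ja$. With terms of negative index set to zero,

$$\mathcal T(\hat\Psi_l-\Psi_l)=\big[\hat g_{l-1};\ Q_W^{-1/2}(\hat\psi_{l-1}-\psi_{l-1})\big].$$

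By (A8) and (A10), the sums over $l<n$ of the norms of these blocks are $O_p(\sqrt n\,\nu)$ and $O_p(n\nu)$, respectively. By (7) and (A8), $\sum_{j<h}\|\hat\phi_j-\phi_j\|=O_p(h\nu)$, and so $\sum_{j<h}\|\hat\phi_j\|=O_p(\sqrt h)$.

Now use $\hat\Psi_l\hat\phi_j-\Psi_l\phi_j=(\hat\Psi_l-\Psi_l)\hat\phi_j+\Psi_l(\hat\phi_j-\phi_j)$ and $\pi_q\le1/n$. This gives

$$\mathcal T(\hat{\mathcal B}_h-\mathcal B_h)=\big[O_p(\nu\sqrt{h/n});\ O_p(\nu\sqrt h)\big].\tag{A13}$$

Substituting (A11)–(A13) into (A9) proves (10), because $h/n\to0$.

*Step 4: normality.* Let $s_i=n^{-1/2}\sum_tb_0'\varepsilon_{i,t}v_{i,t}$. This is a mean-zero quadratic form whose matrix has Frobenius norm one, so $\mathbb Es_i^4\le\kappa$. Ordering its terms by the date of the later shock writes it as a martingale:

$$s_i=n^{-1/2}\sum_q\varepsilon_{i,q}'\sum_{j<h}\phi_j\,b_0'\varepsilon_{i,q-h+j}\,\mathbf 1\{1\le q-h+j\le n\}.$$

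Assumption 2 then gives $\mathbb Es_i^2\ge1/\kappa$. By Lyapunov's theorem and Chebyshev's inequality,

$$\frac{N^{-1/2}\sum_is_i}{(\mathbb Es_i^2)^{1/2}}\stackrel d\to\mathcal N(0,1),\qquad \frac{N^{-1}\sum_is_i^2}{\mathbb Es_i^2}\stackrel p\to1 .$$

*Step 5: the standard error.* Define $m_i=n^{-1}\sum_tZ^\circ_{i,t}v_{i,t}$, $Q_i=n^{-1}\sum_tZ^\circ_{i,t}Z^{\circ\prime}_{i,t}$ and $\chi=(\hat Q^\circ)^{-1}\hat{\mathbb E}Z^\circ_tv_t$. Then

$$Nn\,\hat s_h^2=N^{-1}\sum_i\check s_i^2,\qquad \check s_i=\sqrt n\,(b_0',0)(\hat Q^\circ)^{-1}(m_i-Q_i\chi).$$

Steps 1 and 2 give

$$\chi=\big[O_p(\nu+\sqrt h/n);\ O_p(\sqrt{h/n})\big]=\big[o_p(n^{-1/2});\ o_p(1)\big].$$

The means computed above, together with Lemma 1 for a single unit, give the following bounds in $L^2$:

- $m_i=\big[n^{-1}\sum_t\varepsilon_{i,t}v_{i,t}+O(\sqrt h/n);\ O(\sqrt{h/n})\big]$, and the displayed average is $O(n^{-1/2})$.
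- The diagonal blocks of $Q_i$ are $O(1)$, and its off-diagonal blocks are $O(n^{-1/2})$.

By Markov's inequality, the same orders hold in probability for root mean squares over $i$. Combining them with (A11) gives $N^{-1}\sum_i(\check s_i-s_i)^2=o_p(1)$. Hence $Nn\,\hat s_h^2/\mathbb Es_i^2\to1$ in probability. The theorem follows from (10) and Step 4. ∎
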